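# MUSIC and g-MUSIC at the Separation Boundary: Limit Laws for Gaussian Data with Finitely Many Weak Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schenck, Mestre and Pesavento proved a central limit theorem (CLT) for the MUSIC and g-MUSIC cost functions of a large array, assuming a gap of fixed width between the noise and signal eigenvalues. We find the limit laws when this gap closes. The snapshots are complex Gaussian with bounded covariance, and a fixed number of signal eigenvalues may be near or below the separation threshold. The others remain separated, and their number may be proportional to the array size. We obtain Gaussian limits just above a critical window of width $N^{-1/3}$, explicit functionals of the Airy point process inside it, and loss of the weak subspace below it. For one weak eigenvalue, the critical g-MUSIC limit has infinite variance, so this window is exactly where the CLT ends. In that case we also obtain the limiting probability of resolution under the mid-angle criterion.

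**Index Terms:** MUSIC, g-MUSIC, DoA estimation, probability of resolution, phase transition, Airy point process.

## I. Introduction

MUSIC [2] estimates directions of arrival (DoAs) from the sample noise subspace. Its refinement g-MUSIC [3] reweights all sample eigenvectors to correct the bias that appears when the number of sensors $M$ is comparable to the number of snapshots $N$. The resulting DoA estimates are compared in [4].

Schenck, Mestre and Pesavento [1, Theorem 2] showed that both cost functions have jointly Gaussian fluctuations of order $N^{-1/2}$, and used this to predict the probability of resolution. Their theorem needs a spectral gap that stays open as $N\to\infty$. Yet in their simulations g-MUSIC still resolves the sources about half of the time when the gap closes. Its breakdown therefore takes place where the theorem ceases to apply.

The closing of the gap is the phase transition of Baik, Ben Arous and Péché [5], [6]. For a fixed number of spikes exceeding the threshold by $N^{-1/3+\epsilon}$, the fluctuations of eigenvector projections are given in [7]. Inside the critical window, Bao and Wang [8] found the law of eigenvector overlaps for the deformed Gaussian unitary ensemble (GUE). Bykhovskaya, Gorin and Sodin [9] described critical eigenvalues through their Airy–Green function. Bao, Wang and Zhu [10] expressed the overlaps of deformed Gaussian ensembles through its derivative, and named Wishart matrices as a possible extension.

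We borrow the Airy–Green approach from [9], [10], and our critical MUSIC limit is the sample covariance counterpart of the overlap law in [10]. Overlap laws do not suffice for g-MUSIC, whose weights depend on the entire sample spectrum and are of order $N^{1/3}$ near the edge. To our knowledge, its limit law at the threshold has not been determined before.

For complex Gaussian data with a fixed number of weak eigenvalues, the others being separated, this article contributes the following.

- We extend the CLT for both cost functions to weak eigenvalues at an asymptotically common distance $\delta\to0$ above the threshold, provided only that $N\delta^3\to\infty$.
- We find the joint limit of both cost functions inside the critical window. There the g-MUSIC error is of order one. Below the window, g-MUSIC discards the weak subspace.
- For one weak eigenvalue, we prove that the condition $N\delta^3\to\infty$ is sharp for g-MUSIC, and we compute the limiting probability of resolution across the transition.

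Sections II–IV set up the model and the estimators. Section V states the results, Section VI proves the main theorem, and Section VII works out an example. Auxiliary proofs are in the appendices.

*Notation.* The superscripts $H$ and $*$ denote Hermitian transpose and complex conjugate. The numbers of positive and negative eigenvalues of a matrix are $n_+(\cdot)$ and $n_-(\cdot)$. Contours are counterclockwise and square roots are principal. Constants $C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $N$.

## II. Signal Model

The columns of the $M\times N$ data matrix $\mathbf Y$ have covariance
$$\mathbf R=\mathbf A\mathbf R_s\mathbf A^H+\mathbf I .$$
Here $\mathbf A$ collects $K$ unit-norm steering vectors $\mathbf a(\theta_k)$, and $\mathbf A\mathbf R_s\mathbf A^H$ has rank $K$. Unit noise power is no restriction, since the cost functions are scale invariant.

Let $1<\gamma_1\le\dots\le\gamma_K$ be the signal eigenvalues of $\mathbf R$, with multiplicity. Fix $r\ge1$, independent of $N$, with $r\le K$. We call $\gamma_1,\dots,\gamma_r$ *weak*, put $\boldsymbol\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_r)$, and collect their orthonormal eigenvectors in $\mathbf E$. The other signal eigenvalues are *strong*, with spectral projector $\boldsymbol\Pi_s$.

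Let $\mathbf R_0$ be the restriction of $\mathbf R$ to the orthogonal complement of the columns of $\mathbf E$. In an eigenbasis of $\mathbf R$, the data split into $\mathbf Y_1=\mathbf E^H\mathbf Y$ and a block $\mathbf Y_0$ with column covariance $\mathbf R_0$.

## III. Random Matrix Theory Preliminaries

**Assumption 1.** $M/N\to c\in(0,\infty)$ and $\limsup K/M<1$.

**Assumption 2.** The columns of $\mathbf Y$ are independent $\mathcal{CN}(\mathbf 0,\mathbf R)$ vectors, and $\sup_N\|\mathbf R\|<\infty$.

Define
$$z(\omega)=\omega\Big(1-\tfrac1N\operatorname{tr}[\mathbf R_0(\mathbf R_0-\omega)^{-1}]\Big),\qquad \Psi(\omega)=\tfrac1N\operatorname{tr}[\mathbf R_0^2(\mathbf R_0-\omega)^{-2}]=1-z'(\omega).$$
Let $\omega(z)$ be the inverse branch that preserves the upper half-plane, extended by reflection. It satisfies $|\operatorname{Im}\omega(z)|\ge|\operatorname{Im}z|$. The function $\bar m=-1/\omega$ is the Stieltjes transform of the deterministic equivalent of the spectral law of $\mathbf B_0=\mathbf Y_0^H\mathbf Y_0/N$.

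We require separation of the strong eigenvalues only.

**Assumption 3.** There are a constant $\tau>0$ and points $\omega_*=\omega_*(N)\in(1,1/\tau)$ such that $\Psi(\omega_*)\le1-\tau$ and, if $K>r$, $\omega_*\le\gamma_{r+1}-\tau$.

This holds automatically if $K=r$. It also forces $K-r\le(1-\tau)N$, because each strong eigenvalue contributes more than $1/N$ to $\Psi(\omega_*)$.

Since $\Psi$ is convex on $(1,\omega_*]$, the equation $\Psi=1$ has one root $\omega_+$ there. This is the separation threshold. Put $x_+=z(\omega_+)$ and $b=z''(\omega_+)/2$.

We have $\omega_+-1\ge\sqrt{(M-K)/N}$, so $z(\omega)$ is holomorphic and bounded on a fixed-size neighborhood of $[\omega_+,\omega_*]$. Convexity then gives $b\asymp1$ and $z(\omega_*)-x_+\asymp1$. The interval $(x_+,z(\omega_*))$ is outside the support [11]. On a disc of fixed radius about $-1/\omega_+$ we can write
$$z(-1/m)=x_++\varphi(m)^2,\qquad\text{so that}\qquad \bar m(z)=\varphi^{-1}\big(\sqrt{z-x_+}\big)\ \text{ near }x_+ . \tag{1}$$
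Here $\varphi$ is conformal and real on the real axis, with $\varphi'(-1/\omega_+)=\sqrt b\,\omega_+^2$. Thus the right edge $x_+$ of the noise cluster is regular in the sense of [14, Definition 2.7].

The relevant scales and the normalized weak eigenvalues are
$$\ell=\Big(\frac{\omega_+^2}{bN}\Big)^{1/3},\qquad \kappa=b\ell^2,\qquad \ell_c=\frac{b\,\omega_+\ell}{x_+},\qquad w_k=\frac{\gamma_k-\omega_+}{\ell}. \tag{2}$$
Note that $N\kappa=\omega_+^2/\ell$.

List the eigenvalues $\nu_j$ of $\mathbf B_0$ in decreasing order, starting at $j=r-K+1$, so that the $K-r$ largest have $j\le0$. Put
$$\xi_j^N=\frac{\nu_j-x_+}{\kappa},\qquad m_0(z)=\frac1N\sum_j\frac1{\nu_j-z},$$
$$\mathbf Q_0(z)=(\mathbf Y_0\mathbf Y_0^H/N-z)^{-1},\qquad \bar{\mathbf Q}_0(z)=\frac{\omega(z)}z(\mathbf R_0-\omega(z))^{-1}.$$
Let $\xi_1>\xi_2>\cdots$ be the Airy$_2$ point process. Recall that $\xi_j\sim-(3\pi j/2)^{2/3}$ almost surely.

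The next lemma lists the published results that we use. Those that assume a limiting population spectrum are applied along subsequences.

**Lemma 1.** *Let Assumptions 1–3 hold, let $\tau_0>0$ be a sufficiently small constant, and let $\mathbf v$ be deterministic with $\|\mathbf v\|\le1$.*

*(a) (Exact separation [12].) With probability tending to one, $\|\mathbf B_0\|\le C$, $\nu_1<x_++\tau_0/4$ and, if $K>r$, $\nu_0>x_++3\tau_0$.*

*(b) (Edge statistics [13], [14, Corollary 3.19].) For every fixed $J$, $(\xi_j^N)_{1\le j\le J}$ converges in law to $(\xi_j)_{1\le j\le J}$.*

*(c) (Weak form of the local laws [14, Theorem 3.14].) Fix $\epsilon,L>0$. Uniformly in $z=x_++\mathrm i\eta$ with $\kappa\le\eta\le\tau_0$, we have $|m_0-\bar m|\le\epsilon$ and $|\mathbf v^H\mathbf Q_0\mathbf v|\le C$ with probability $1-O(N^{-L})$.*

*(d) (Bilinear forms [15, Theorem 1.1].) For bounded nonreal $z$, the second moments of $\mathbf v^H(\mathbf Q_0-\bar{\mathbf Q}_0)\mathbf v$ and, by averaging, of $m_0-\bar m$ are at most $CN^{-1}|\operatorname{Im}z|^{-C}$.*

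## IV. MUSIC and g-MUSIC DoA Estimation

Let $\hat\lambda_1\le\dots\le\hat\lambda_M$ and $\hat{\mathbf e}_k$ be the eigenvalues and eigenvectors of $\mathbf Y\mathbf Y^H/N$, and let $\hat{\mathbf Q}(z)$ be its resolvent. Put $\hat m(z)=N^{-1}\operatorname{tr}(\mathbf Y^H\mathbf Y/N-z)^{-1}$, and define $\hat\mu_1\le\dots\le\hat\mu_M$ by
$$-z\hat m(z)=1-\frac1N\sum_k\frac{\hat\lambda_k}{\hat\lambda_k-z}=\prod_k\frac{\hat\mu_k-z}{\hat\lambda_k-z}.$$
Write $\mathbf a=\mathbf a(\theta)$ and $\boldsymbol\alpha=\mathbf E^H\mathbf a$. The ideal cost function is $\bar\eta_g(\theta)=1-\mathbf a^H\boldsymbol\Pi_s\mathbf a-\|\boldsymbol\alpha\|^2$. MUSIC and g-MUSIC replace it by
$$\hat\eta_c(\theta)=\sum_{j\le M-K}|\hat{\mathbf e}_j^H\mathbf a|^2,\qquad \hat\eta_g(\theta)=\sum_{j=1}^M\phi(j)\,|\hat{\mathbf e}_j^H\mathbf a|^2 .$$
With $t_{jk}=\hat\lambda_k/(\hat\lambda_j-\hat\lambda_k)-\hat\mu_k/(\hat\lambda_j-\hat\mu_k)$, the weights are $\phi(j)=1+\sum_{k>M-K}t_{jk}$ for $j\le M-K$, and $\phi(j)=-\sum_{k\le M-K}t_{jk}$ otherwise.

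We use the integral representation of [1], [3], written around the signal eigenvalues. Let $\hat h_c=1$ and
$$\hat h_g(z)=-\frac{z\hat m'(z)}{\hat m(z)}=1+\sum_k\Big(\frac{\hat\lambda_k}{z-\hat\lambda_k}-\frac{\hat\mu_k}{z-\hat\mu_k}\Big).$$
Taking residues shows that, for $\bullet\in\{c,g\}$,
$$\hat\eta_\bullet(\theta)=1+\frac1{2\pi\mathrm i}\oint\mathbf a^H\hat{\mathbf Q}(z)\mathbf a\,\hat h_\bullet(z)\,dz, \tag{3}$$
where the contours enclose exactly the $\hat\lambda_k$ and $\hat\mu_k$ with $k>M-K$. Since $\hat m$ increases from $-\infty$ to $+\infty$ between consecutive poles, we have the following rule:
$$\text{if } y>0\text{ and }\hat m(y)<0,\text{ then }\#\{k:\hat\lambda_k>y\}=\#\{k:\hat\mu_k>y\}. \tag{4}$$

Let $\mathcal C_s$ be the boundary of the rectangle $[x_++\tau_0,C_1]\times[-1,1]$, where $C_1$ is a large constant. The deterministic MUSIC cost without the weak sample eigenvectors is
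$$\chi(\theta)=1+\frac1{2\pi\mathrm i}\oint_{\mathcal C_s}\frac{\omega(z)}z\,\mathbf a^H(\mathbf R-\omega(z))^{-1}\mathbf a\,dz .$$
We also put $\psi(\gamma)=\gamma z'(\gamma)/z(\gamma)$.

## V. Main Result: Fluctuations of the Cost Functions at the Separation Boundary

Let $\mathbf g_j$ be independent $\mathcal{CN}(\mathbf 0,\mathbf I_r)$ vectors, independent of the Airy process. Define
$$s(\zeta)=\lim_{t\to\infty}\Big[\sum_{j\ge1}\Big(\frac1{\zeta-\xi_j}-\frac1{\mathrm it-\xi_j}\Big)-\sqrt{\mathrm it}\Big],\qquad \boldsymbol\Xi(\zeta)=\sum_{j\ge1}\frac{\mathbf g_j\mathbf g_j^H-\mathbf I}{\zeta-\xi_j}, \tag{5}$$
with the limit taken in probability. The function $s\mathbf I+\boldsymbol\Xi$ is a matrix version of the Airy–Green function of [9]. For a real diagonal $r\times r$ matrix $\mathbf W$, set
$$\mathbf D=\mathbf W+s\mathbf I+\boldsymbol\Xi,\qquad p=s+\operatorname{tr}[\mathbf D^{-1}\mathbf D'].$$

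**Lemma 2.** *The functions in (5) exist and are meromorphic. Almost surely, the zeros of $\det\mathbf D$ are real and simple and form a sequence $\zeta_1>\zeta_2>\cdots$. Both $p$ and $\mathbf D^{-1}$ are regular at every $\xi_j$. For real $y$ different from all $\xi_j$ and $\zeta_k$,*
$$\#\{k:\zeta_k>y\}=\#\{j:\xi_j>y\}+n_+(\mathbf D(y)). \tag{6}$$

The proof is in Appendix B. The critical limits are the Hermitian matrices
$$\mathbf G_{\mathbf W}=\sum_{k=1}^r\operatorname{Res}[\,p'\mathbf D^{-1},\zeta_k],\qquad \mathbf C_{\mathbf W}=-\sum_{k=1}^r\operatorname{Res}[\mathbf D^{-1},\zeta_k].$$

We distinguish three regimes.

- **(G)** $w:=w_1\to+\infty$, $\ell w\to0$ and $w_r/w_1\to1$.
- **(C)** $\operatorname{diag}(w_1,\dots,w_r)\to\mathbf W$.
- **(S)** $w_r\to-\infty$.

Put $(\varepsilon_g,\varepsilon_c)=(\tfrac12w^{-3/2},\ \ell_cw^{-1/2})$ in (G), and $(\varepsilon_g,\varepsilon_c)=(1,\ell_c)$ in (C) and (S).

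**Theorem 1.** *Let Assumptions 1–3 and one of (G), (C), (S) hold. There are Hermitian $r\times r$ random matrices $\mathbf V_g,\mathbf V_c$, not depending on $\theta$, such that for every deterministic sequence $\theta=\theta(N)$,*
$$\hat\eta_g(\theta)=\bar\eta_g(\theta)+\boldsymbol\alpha^H(\mathbf I-\mathbf V_g)\boldsymbol\alpha+o_P(\varepsilon_g),\qquad \hat\eta_c(\theta)=\chi(\theta)-\boldsymbol\alpha^H\mathbf V_c\boldsymbol\alpha+o_P(\varepsilon_c). \tag{7}$$
*These matrices have the following limits in law.*

1. *In (G), $\big((\mathbf V_g-\mathbf I)/\varepsilon_g,\ (\mathbf V_c-\psi(\boldsymbol\Gamma))/\varepsilon_c\big)$ converges to two independent GUE matrices with entries of unit variance.*
2. *In (C), $(\mathbf V_g,\mathbf V_c/\ell_c)$ converges to $(\mathbf G_{\mathbf W},\mathbf C_{\mathbf W})$.*
3. *In (S), $(\mathbf V_g,\mathbf V_c/\ell_c)$ converges to $(\mathbf 0,\mathbf 0)$.*

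Because the matrices do not depend on $\theta$, the theorem gives the joint law of both cost functions at any fixed number of directions. It needs no nondegeneracy condition such as [1, Assumption 4].

All three regimes violate the separation assumption of [1]. For $r=1$ they cover every way in which the gap can close under Assumption 3. Indeed, along subsequences either one of them holds, or $\gamma_1-\omega_+$ stays above a positive constant and the gap stays open.

For $r=1$, write $G_w$ for $\mathbf G_{\mathbf W}$ with $\mathbf W=w$.

**Proposition 1.** *Let $r=1$ and $w\in\mathbb R$. With $S=\sum_j(\zeta_1-\xi_j)^{-2}$ and $T_k=\sum_j|g_j|^2(\zeta_1-\xi_j)^{-k}$,*
$$G_w=\frac{S}{T_2}-\frac{3T_2T_4-2T_3^2}{T_2^3}. \tag{8}$$
*The law of $G_w$ has no atoms, and $\liminf_{t\to\infty}t^{3/2}\Pr(\pm G_w>t)>0$ for both signs. In particular $\mathbb E\,G_w^2=\infty$.*

The proof is in Appendix C.

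**Corollary 1.** *Let Assumptions 1–3 hold with $r=1$, $\gamma_1\le\omega_++o(1)$ and $\liminf|\alpha|>0$. There are deterministic $\sigma_N>0$ such that $(\hat\eta_g(\theta)-\bar\eta_g(\theta))/\sigma_N\to\mathcal N(0,1)$ in law if and only if $N^{1/3}(\gamma_1-\omega_+)\to+\infty$.*

*Proof.* In (G), take $\sigma_N=|\alpha|^2\varepsilon_g$. Otherwise pass to a subsequence on which $|\alpha|$ converges and (C) or (S) holds. In (C) the error has a nondegenerate non-Gaussian limit, and the convergence of types theorem rules out a Gaussian one. In (S) the error is positive with probability tending to one. ∎

*Remark.* For $r=1$, the "separation boundary" plotted in [1] lies inside regime (C). At finite $N$, the noise cluster splits from $\gamma_1$ when
$$\Psi(\omega)+\frac{\gamma_1^2}{N(\gamma_1-\omega)^2}<1\quad\text{for some }\omega\in(\omega_+,\gamma_1).$$
With $\omega=\omega_++\ell y$, this reads $2y(w_1-y)^2>1+o(1)$. The maximum of the left side is $8w_1^3/27$, so the boundary is at $w_1=3/2+o(1)$.

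### A. Probability of Resolution

Let $\theta_1,\theta_2$ be two true DoAs and let $\theta_0=(\theta_1+\theta_2)/2$. For a function $f$, put $\mathcal Lf=\frac12f(\theta_1)+\frac12f(\theta_2)-f(\theta_0)$. The mid-angle criterion used in [1] gives $P_{\rm res}=\Pr(\mathcal L\hat\eta<0)$.

**Corollary 2.** *Let Assumptions 1–3 hold with $r=1$. Suppose that $\bar\eta_g(\theta_0)\to d>0$ and $\mathcal L|\alpha|^2\to\beta>0$. For g-MUSIC,*
$$P_{\rm res}\to\begin{cases}1&\text{in (G)},\\ \Pr(G_w>1-d/\beta)\in(0,1)&\text{in (C), with }w_1\to w,\\ \mathbb 1\{d>\beta\}&\text{in (S), if }d\ne\beta .\end{cases}$$
*For MUSIC, if $\mathcal L\chi\to\chi_0\ne0$, then $P_{\rm res}\to\mathbb 1\{\chi_0<0\}$ in all three regimes.*

*Proof.* Since $\bar\eta_g$ vanishes at the true DoAs, (7) gives $\mathcal L\hat\eta_g=-d+\beta(1-V_g)+o_P(1)$. Apply Theorem 1 and Proposition 1. For MUSIC, $V_c\to0$ in probability in all three regimes, because $\psi(\gamma_1)\to0$ in (G). ∎

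## VI. Proof of Theorem 1

We split (3) into the contour $\mathcal C_s$ and a small circle around the weak poles. Define $\mathbf V_\bullet$ as minus the sum of the residues of $\hat h_\bullet\mathbf E^H\hat{\mathbf Q}\mathbf E$ at $\hat\lambda_k$ and $\hat\mu_k$, for $M-K<k\le M-K+r$.

We work on the event of Lemma 1(a). Second-moment bounds for a holomorphic function are converted into bounds for its supremum on smaller sets by the mean value inequality. Derivatives are bounded by Cauchy's estimate.

### A. Eliminating the Weak Rows

Let $\mathbf g_j$ be the image under $\boldsymbol\Gamma^{-1/2}\mathbf Y_1$ of the $j$th unit eigenvector of $\mathbf B_0$. These vectors are independent $\mathcal{CN}(\mathbf 0,\mathbf I_r)$ and independent of $\mathbf Y_0$. Write $\mathbf a=(\boldsymbol\alpha,\mathbf v)$ in the eigenbasis of $\mathbf R$, and put
$$\mathbf F(z)=\boldsymbol\Gamma^{-1}+\frac1N\sum_j\frac{\mathbf g_j\mathbf g_j^H}{\nu_j-z},\qquad \mathbf u(z)=\frac1N\mathbf Y_1\mathbf Y_0^H\mathbf Q_0(z)\mathbf v .$$
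Block inversion gives
$$\mathbf E^H\hat{\mathbf Q}\mathbf E=-z^{-1}\boldsymbol\Gamma^{-1/2}\mathbf F^{-1}\boldsymbol\Gamma^{-1/2}, \tag{9}$$
$$\mathbf a^H\hat{\mathbf Q}\mathbf a=\mathbf v^H\mathbf Q_0\mathbf v+(\boldsymbol\alpha-\mathbf u(z^*))^H\,\mathbf E^H\hat{\mathbf Q}\mathbf E\,(\boldsymbol\alpha-\mathbf u(z)). \tag{10}$$
Next, $\mathbf Y^H\mathbf Y/N=\mathbf B_0+\mathbf Y_1^H\mathbf Y_1/N$. The determinant and inertia formulas for Schur complements give
$$\hat m=m_0-\tfrac1N\operatorname{tr}[\mathbf F^{-1}\mathbf F'],\qquad \#\{k:\hat\lambda_k>y\}=\#\{j:\nu_j>y\}+n_-(\mathbf F(y)) \tag{11}$$
for $y>0$ outside the spectrum of $\mathbf B_0$. Finally,
$$\mathbb E\big[\|\mathbf u(z)\|^2\mid\mathbf Y_0\big]\lesssim N^{-1}\|\mathbf Q_0(z)\mathbf v\|^2. \tag{12}$$

Near the edge, substitute $z=x_++\kappa\zeta$ and define
$$s_N=-N\kappa\big(m_0+\omega_+^{-1}\big),\qquad \bar s_N=-N\kappa\big(\bar m+\omega_+^{-1}\big),\qquad p_N=-N\kappa\big(\hat m+\omega_+^{-1}\big).$$
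Up to an additive constant, $s_N(\zeta)$ equals $\sum_j(\zeta-\xi_j^N)^{-1}$. By (1) and (2),
$$\bar s_N(\zeta)=-\sqrt\zeta\,\big(1+O(|\kappa\zeta|^{1/2})\big). \tag{13}$$
Put $\boldsymbol\Xi_N=\sum_j(\mathbf g_j\mathbf g_j^H-\mathbf I)/(\zeta-\xi_j^N)$ and $\mathbf W_N=\operatorname{diag}(w_k\omega_+/\gamma_k)$. With derivatives taken in $\zeta$,
$$\mathbf D_N:=-N\kappa\mathbf F=\mathbf W_N+s_N\mathbf I+\boldsymbol\Xi_N,\qquad p_N=s_N+\operatorname{tr}[\mathbf D_N^{-1}\mathbf D_N'].$$
If a circle $\mathcal C$ in the $\zeta$-plane encloses exactly the weak poles, then (9) gives
$$\mathbf V_g=-\frac1{2\pi\mathrm i}\oint_{\mathcal C}\boldsymbol\Gamma^{-1/2}\mathbf D_N^{-1}\boldsymbol\Gamma^{-1/2}\frac{p_N'}{\hat m}\,d\zeta,\qquad \mathbf V_c=-\frac{N\kappa^2}{2\pi\mathrm i}\oint_{\mathcal C}\boldsymbol\Gamma^{-1/2}\mathbf D_N^{-1}\boldsymbol\Gamma^{-1/2}\frac{d\zeta}z. \tag{14}$$
Observe that $N\kappa^2/(x_+\omega_+)=\ell_c$.

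### B. Estimates for the Reduced Model

The usual local law loses a factor $N^\epsilon$, which is too much at the critical scale. The next lemma removes that factor.

**Lemma 3.** *There is a constant $t_0\ge1$ such that, for $t_0\le t\le\tau_0/\kappa$,*
$$\mathbb E|s_N(\mathrm it)-\bar s_N(\mathrm it)|^2\lesssim t^{-2},\qquad \mathbb E\sum_j\frac1{t^2+(\xi_j^N)^2}\lesssim t^{-1/2}. \tag{15}$$

**Lemma 4.** *The models can be coupled so that $\xi_j^N\to\xi_j$ almost surely for each $j\ge1$, while $s_N\to s$ and $\boldsymbol\Xi_N\to\boldsymbol\Xi$ in probability, locally uniformly off the points $\xi_j$.*

These lemmas are proved in Appendices A and B. We also need a macroscopic bound. Let $\mathcal K$ be the union of $\mathcal C_s$ and the half-circle $\{|z-x_+|=\tau_0,\ \operatorname{Re}z\ge x_+\}$. Uniformly within distance $\tau_0/8$ of $\mathcal K$,
$$m_0-\bar m=O_P(N^{-1/2}),\qquad \mathbf v^H(\mathbf Q_0-\bar{\mathbf Q}_0)\mathbf v=O_P(N^{-1/2}). \tag{16}$$
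To see this, let $f$ be $\sqrt N$ times either difference. It is holomorphic on each disc of radius $\tau_0/2$ centered on $\mathcal K$. By subharmonicity, the supremum of $\log^+|f|$ on the concentric disc of half the radius is at most three times its boundary average. By Lemma 1(d), that average has bounded expectation, since $\log|\operatorname{Im}z|$ is integrable on circles. A bounded number of discs suffices.

### C. The Strong Eigenvalues

In all three regimes $\gamma_r\le\omega_++o(1)$. It follows that $|\omega(z)-\gamma_k|\gtrsim1$ near $\mathcal C_s$ for $k\le r$. This comes from (1) near the left crossing of the real axis, from $\omega(z)=z+O(1)$ near the right crossing, and from $|\operatorname{Im}\omega|\ge|\operatorname{Im}z|$ elsewhere. Also $|\omega|\asymp1$ there.

Given $\mathbf Y_0$, the matrix $\mathbf F$ has mean $\boldsymbol\Gamma^{-1}+m_0\mathbf I$ and entries of variance $O(1/N)$. By (16), $\mathbf F=\boldsymbol\Gamma^{-1}-\omega^{-1}\mathbf I+O_P(N^{-1/2})$, so $\mathbf F^{-1}=O_P(1)$. Now (9)–(12) and (16) give, uniformly on $\mathcal C_s$,
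$$\mathbf a^H\hat{\mathbf Q}\mathbf a=\frac\omega z\,\mathbf a^H(\mathbf R-\omega)^{-1}\mathbf a+O_P(N^{-1/2}),\qquad \hat h_g=\frac{z\omega'}\omega+O_P(N^{-1/2}).$$

With probability tending to one, $\mathbf F$ is positive definite and $\hat m<0$ at both crossings. By (11) and (4), $\mathcal C_s$ then encloses exactly the $K-r$ largest $\hat\lambda_k$ and $\hat\mu_k$.

The curve $\omega(\mathcal C_s)$ winds once around the strong eigenvalues of $\mathbf R$ and around no others. Hence the right side of (3), with the integral restricted to $\mathcal C_s$, equals
$$\chi(\theta)+O_P(N^{-1/2})\ \text{ for MUSIC},\qquad 1-\mathbf a^H\boldsymbol\Pi_s\mathbf a+O_P(N^{-1/2})\ \text{ for g-MUSIC}. \tag{17}$$
In every regime, $N^{-1/2}\asymp\ell^{3/2}$ is both $o(\varepsilon_g)$ and $o(\varepsilon_c)$.

### D. Regimes (C) and (S)

Use the coupling of Lemma 4. By passing to subsequences, we may assume almost sure convergence.

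In (C), take $y_-\in(\zeta_{r+1},\zeta_r)$ and $y_+>\zeta_1$, avoiding the $\xi_j$. Let $\mathcal C$ be the circle with diameter $[y_-,y_+]$. Near $\mathcal C$ we have $\mathbf D_N^{-1}\to\mathbf D^{-1}$ and $p_N\to p$ uniformly. Since $N\kappa\to\infty$, this gives $\hat m=-1/\omega_++o(1)$ on $\mathcal C$.

By (6) and (11), for large $N$ exactly $K$ sample eigenvalues exceed $x_++\kappa y_-$, and exactly $K-r$ exceed $x_++\kappa y_+$. By (4), the same holds for the $\hat\mu_k$. Thus (14) applies, and
$$\mathbf V_g\to\frac1{2\pi\mathrm i}\oint_{\mathcal C}p'\mathbf D^{-1}d\zeta=\mathbf G_{\mathbf W},\qquad \frac{\mathbf V_c}{\ell_c}\to-\frac1{2\pi\mathrm i}\oint_{\mathcal C}\mathbf D^{-1}d\zeta=\mathbf C_{\mathbf W}.$$

In (S), take $y_-\in(\xi_{r+1},\xi_r)$ and $y_+>\xi_1$ instead. Every diagonal entry of $\mathbf W_N$ tends to $-\infty$. Therefore $\mathbf D_N(y_\pm)$ is eventually negative definite, while $\mathbf D_N^{-1}\to\mathbf 0$ and $p_N\to s$ near $\mathcal C$. The counts are again $K$ and $K-r$, and (14) gives the zero limits.

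### E. Regime (G)

Let $U_\rho=\{|\zeta-w^2|\le\rho w^2\}$ and $\mathcal C=\partial U_{1/2}$. Since $\xi_1^N=O_P(1)$ and $\kappa w^2\to0$, the disc $U_{9/10}$ contains no $\xi_j^N$ with probability tending to one. We claim that, uniformly on $U_{3/4}$,
$$\boldsymbol\Xi_N=O_P(w^{-1/2}),\qquad s_N-\bar s_N=o_P(w^{-1/2}). \tag{18}$$
On $U_{4/5}$, the entries of $\boldsymbol\Xi_N$ have conditional variance $\lesssim\sum_j(w^4+(\xi_j^N)^2)^{-1}$. This is $O_P(1/w)$ by (15), which proves the first bound.

For the second, fix $T\ge t_0+1$ and suppose that $\xi_1^N<T-1$. Apply Cauchy's formula to $s_N-\bar s_N$ on the half-annulus $\{\operatorname{Re}\zeta>0,\ T<|\zeta|<\tau_0/\kappa\}$. Its boundary has three parts.

- By (15), the vertical segments contribute a term with mean absolute value $\lesssim\int_T^\infty\frac{dt}{t(t+w^2)}\lesssim w^{-2}\log w$.
- On the inner arc, $|s_N(\zeta)-s_N(\mathrm iT)|\le C_T\sum_j(T^2+(\xi_j^N)^2)^{-1}$. So $s_N-\bar s_N=O_P(1)$ there, and this arc contributes $O_P(w^{-2})$.
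- By (16), the outer arc contributes $O_P(N^{1/2}\kappa)=O_P(\ell^{1/2})=o_P(w^{-1/2})$.

Since $T$ may be taken arbitrarily large, (18) follows.

Put $\bar{\mathbf D}_N=\mathbf W_N+\bar s_N\mathbf I$. By (13), it equals $(w-\sqrt\zeta)\mathbf I+o(w)$ on $U_{3/4}$. On the annulus $U_{2/3}\setminus U_{1/3}$ we have $|w-\sqrt\zeta|\asymp w$, and hence $\operatorname{tr}[\mathbf D_N^{-1}\mathbf D_N']=O_P(w^{-2})$. Uniformly on $\mathcal C$, it follows that
$$\mathbf D_N^{-1}=\bar{\mathbf D}_N^{-1}-\frac{\boldsymbol\Xi_N}{(w-\sqrt\zeta)^2}+o_P(w^{-5/2}),\qquad p_N'=\bar s_N'+o_P(w^{-5/2}),\qquad \hat m=\bar m+o_P(w^{-3/2}). \tag{19}$$
With probability tending to one, $\mathbf D_N$ is positive definite at $w^2/2$ and negative definite at $3w^2/2$, and $\hat m<0$ at both points. By (11) and (4), formula (14) applies.

Replace $(\mathbf D_N,p_N,\hat m)$ in (14) by $(\bar{\mathbf D}_N,\bar s_N,\bar m)$. The resulting matrices are diagonal, with entries
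$$-\frac1{2\pi\mathrm i}\oint\frac{\bar m'\,dz}{\bar m(1+\gamma_k\bar m)}=1,\qquad \frac1{2\pi\mathrm i}\oint\frac{dz}{z(1+\gamma_k\bar m)}=\psi(\gamma_k),$$
because the only enclosed pole is $z(\gamma_k)$. Subtract these matrices, insert (19) and (13), and substitute $\zeta=y^2$. We obtain
$$\mathbf V_g-\mathbf I=\frac1{2\pi\mathrm i}\oint\frac{\boldsymbol\Xi_N(y^2)}{(y-w)^2}\,dy+o_P(\varepsilon_g)=2w\,\boldsymbol\Xi_N'(w^2)+o_P(\varepsilon_g),$$
$$\mathbf V_c-\psi(\boldsymbol\Gamma)=\frac{\ell_c}{2\pi\mathrm i}\oint\frac{2y\,\boldsymbol\Xi_N(y^2)}{(y-w)^2}\,dy+o_P(\varepsilon_c)=\ell_c\big(2\boldsymbol\Xi_N(w^2)+4w^2\boldsymbol\Xi_N'(w^2)\big)+o_P(\varepsilon_c).$$

Put $d_j=(w^2-\xi_j^N)^{-1}$. After division by $\varepsilon_g$ and $\varepsilon_c$, the leading terms are sums of the matrices $\mathbf g_j\mathbf g_j^H-\mathbf I$ with respective coefficients
$$c_j=-4w^{5/2}d_j^2,\qquad \tilde c_j=2w^{1/2}d_j-4w^{5/2}d_j^2 .$$
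Differentiating (13) and (18) at $w^2$ gives, in probability,
$$w\sum_j d_j^2\to\tfrac12,\qquad w^3\sum_j d_j^3\to\tfrac18,\qquad w^5\sum_j d_j^4\to\tfrac1{16}.$$
Hence $\sum c_j^2\to1$, $\sum\tilde c_j^2\to1$ and $\sum c_j\tilde c_j\to0$. The largest coefficient is $O_P(w^{-3/2})$. The matrices $\mathbf g_j\mathbf g_j^H-\mathbf I$ are independent and have the GUE covariance. Lindeberg's theorem, applied conditionally on $\mathbf Y_0$, proves assertion 1.

### F. Arbitrary Steering Vectors

In view of (17), it remains to show that the small circle contributes $-\boldsymbol\alpha^H\mathbf V_\bullet\boldsymbol\alpha+o_P(\varepsilon_\bullet)$ to (3). In this subsection only, set $w=1$ in (C) and (S). Put $\eta=\kappa w^2$ and $z_0=x_++\mathrm i\eta$. For small fixed $\epsilon$, the circle lies with probability arbitrarily close to one in the set
$$\mathcal Z_\epsilon=\{z:\ |z-x_+|\le\eta/\epsilon,\ \ \min_j|z-\nu_j|\ge\epsilon\eta\},$$
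which depends only on $\mathbf Y_0$.

On $\mathcal Z_{\epsilon/2}$ we have $|\nu-z_0|\le C_\epsilon|\nu-z|$ for every pole $\nu$ of $\mathbf Q_0$. Therefore
$$\eta\|\mathbf Q_0(z)\mathbf v\|^2+\big|\mathbf v^H(\mathbf Q_0(z)-\mathbf Q_0(z_0))\mathbf v\big|\le C_\epsilon\operatorname{Im}\mathbf v^H\mathbf Q_0(z_0)\mathbf v .$$
By Lemma 1(c) and (12), uniformly on the circle,
$$\mathbf v^H\mathbf Q_0\mathbf v=O_P(1),\qquad \mathbf u=O_P\big((N\eta)^{-1/2}\big)=O_P(\ell^{1/2}/w).$$
By Subsections D and E, the circle has length $O_P(\ell^2w^2)$ in the $z$-plane, and both $\mathbf E^H\hat{\mathbf Q}\mathbf E$ and $\hat h_g$ are $O_P(1/(\ell w))$ on it. The terms of (10) containing $\mathbf u$ therefore contribute $O_P(\ell^{1/2}/w)=o_P(\varepsilon_g)$ to g-MUSIC and $O_P(\ell^{3/2})=o_P(\varepsilon_c)$ to MUSIC.

In (C) and (S), the term $\mathbf v^H\mathbf Q_0\mathbf v$ contributes $O_P(\ell)$ and $O_P(\ell^2)$ respectively, which is negligible. In (G) it is holomorphic inside the circle, so it contributes nothing to MUSIC. For g-MUSIC we may subtract from $\hat h_g$ the holomorphic function $-z\bar m'/\bar m$. By (19), the difference is $o_P(w^{-3/2}/(\ell w))$, so the contribution is $o_P(\varepsilon_g)$.

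This proves (7) and completes the proof of Theorem 1. ∎

## VII. Example: Two Closely Spaced Sources

Consider a uniform linear array, parametrized by the electrical angle:
$$\mathbf a(\theta)=M^{-1/2}\big(e^{\mathrm i(k-(M+1)/2)\theta}\big)_{k=1}^M .$$
Take two uncorrelated sources of power $P$ with $\theta_2-\theta_1=2\Delta/M$, where $0<\Delta<\pi$. The inner product $\rho_M$ of their steering vectors tends to $\rho=\sin\Delta/\Delta$. The inner product of either one with $\mathbf a(\theta_0)$ tends to $\tilde\rho=2\sin(\Delta/2)/\Delta$.

The signal eigenvalues are $1+P(1\mp\rho_M)$, with eigenvectors proportional to $\mathbf a(\theta_1)\mp\mathbf a(\theta_2)$. Take $r=1$ and suppose that
$$\frac{N^{1/3}\big(P(1-\rho_M)-\sqrt{M/N}\big)}{c^{1/6}(1+\sqrt c)^{2/3}}\to w\in\mathbb R .$$
Then $\gamma_2$ tends to a limit $\gamma>1+\sqrt c$, so Assumption 3 holds. Moreover $\omega_+=1+\sqrt{M/N}+O(1/N)$ and $b\to c^{-1/2}$, so $w_1\to w$.

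Here $\beta=(1-\rho)/2$ and $d=1-2\tilde\rho^2/(1+\rho)$. We have $d>0$, since three distinct exponentials are linearly independent on an interval. Corollary 2 gives
$$P_{\rm res}^{\text{g-MUSIC}}\to\Pr\Big(G_w>1-\frac{2(1+\rho-2\tilde\rho^2)}{1-\rho^2}\Big)\in(0,1).$$

For MUSIC, $\omega(z)$ converges on $\mathcal C_s$ to the inverse of $\omega\mapsto\omega+c\omega/(\omega-1)$. Taking the residue at $\omega=\gamma$ gives
$$\mathcal L\chi\to\frac{1-c/(\gamma-1)^2}{1+c/(\gamma-1)}\,(\beta-d).$$
The inequality $\beta>d$ is equivalent to $4\sin(\Delta/2)>\Delta+\sin\Delta$, which holds on $(0,\pi)$ by differentiation. Thus the probability of resolution of MUSIC tends to zero throughout the window.

## VIII. Conclusion

For complex Gaussian data with finitely many weak eigenvalues and separated strong ones, we have determined the behavior of both cost functions just above, inside and below the critical window. With one weak eigenvalue, the g-MUSIC CLT holds down to that window and fails inside it, where the law of $G_w$ gives the probability of resolution. We have not treated a growing number of weak eigenvalues, or several weak eigenvalues lying in different regimes.

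## Appendix A: Proof of Lemma 3

We bound the second moment of the self-consistent equation. This follows the idea used for $\beta$-ensembles in [16].

Let $\sigma_k$ be the eigenvalues of $\mathbf R_0$. Then $\mathbf B_0=N^{-1}\sum_k\sigma_k\mathbf x_k\mathbf x_k^H$ with independent $\mathbf x_k\sim\mathcal{CN}(\mathbf 0,\mathbf I_N)$. Take $z=x_++\mathrm i\eta$ with $\eta=\kappa t$, and write
$$\mathbf Q=(\mathbf B_0-z)^{-1},\qquad m=m_0(z),\qquad e=|m-\bar m|,\qquad h_k=\sigma_k\mathbf x_k^H\mathbf Q\mathbf x_k/N .$$
Define
$$P(m)=1+zm-\frac1N\sum_k\frac{\sigma_km}{1+\sigma_km}.$$
Since $\sum_kh_k=N(1+zm)$, we have $P(m)=N^{-1}\sum_k\big(h_k-\sigma_km/(1+\sigma_km)\big)$.

For a smooth function $\Phi(m,m^*)$, Gaussian integration by parts in $\mathbf x_k$ gives
$$\mathbb E\big[(h_k(1+\sigma_km)-\sigma_km)\Phi\big]=-\frac{\sigma_k^2}{N^3}\,\mathbb E\big[\mathbf x_k^H\mathbf Q^3\mathbf x_k\,\partial_m\Phi+\mathbf x_k^H\mathbf Q(\mathbf Q^H)^2\mathbf x_k\,\partial_{m^*}\Phi\big]. \tag{20}$$
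Choose $\Phi=P(m)^*/(1+\sigma_km)$. The bound $|1+\sigma_km|^{-1}\le(\|\mathbf B_0\|+|z|)^2/\eta$ justifies the integration by parts. It also shows that all terms have moments that are polynomially bounded in $N$.

Let $\Omega=\{e\le\epsilon\}$ for a small constant $\epsilon$. By Lemma 1(c), the complement of $\Omega$ contributes $O(N^{-10})$ to all expectations below. On $\Omega$, the point $m$ lies in the disc of (1), and $|1+\sigma_km|\gtrsim1$.

For either quadratic form in (20), the sum over $k$ of its modulus times $\sigma_k$ is at most
$$N\sum_j\frac{\nu_j}{|\nu_j-z|^3}\lesssim\frac{N^2\operatorname{Im}m}{\eta^2}.$$
Summing (20) over $k$ and dividing by $N$, we obtain
$$\mathbb E\big[|P|^2\mathbb 1_\Omega\big]\lesssim(N\eta)^{-2}\,\mathbb E\big[(|P|+|P'|)\operatorname{Im}m\;\mathbb 1_\Omega\big]+N^{-10}. \tag{21}$$

On $\Omega$, (1) gives $P(m)=m(\mathrm i\eta-\varphi(m)^2)$ and $|\varphi(m)-\sqrt{\mathrm i\eta}|\asymp e$. Since $\operatorname{Im}\varphi(m)>0$, we also have $|\varphi(m)+\sqrt{\mathrm i\eta}|\ge\sqrt{\eta/2}$. The triangle inequality improves this lower bound to a constant times $\sqrt\eta+e$. Therefore
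$$|P|\gtrsim e(\sqrt\eta+e),\qquad |P|+|P'|+\operatorname{Im}m\lesssim\sqrt\eta+e .$$
Substituting into (21) yields
$$\eta\,\mathbb E[e^2\mathbb 1_\Omega]\lesssim(N\eta)^{-2}\big(\eta+\mathbb E[e^2\mathbb 1_\Omega]\big).$$
As $N^2\eta^3\asymp t^3$, the last term can be absorbed for $t\ge t_0$. Hence $\mathbb E\,e^2\lesssim(N\eta)^{-2}$, which is the first bound in (15). The second follows from the first and (13), because its sum equals $-\operatorname{Im}s_N(\mathrm it)/t$. ∎

## Appendix B: Proofs of Lemmas 2 and 4

*Existence and convergence.* Since $\sum_j|\mathrm i-\xi_j|^{-2}<\infty$, the series $\boldsymbol\Xi(\mathrm i)$ converges almost surely. The series for $\boldsymbol\Xi(\zeta)-\boldsymbol\Xi(\mathrm i)$ converges absolutely and locally uniformly off its poles. So does the bracket in (5), which we denote by $s^{(t)}(\zeta)$.

By Lemma 1(b) and Skorokhod's theorem, we may assume that $\xi_j^N\to\xi_j$ almost surely for all $j\ge1$. We use the same $\mathbf g_j$ for every $N$, and draw the rest of $\mathbf Y$ from its conditional law.

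Let $R_J^N=\sum_{j\notin[1,J]}(\xi_j^N)^{-2}$. If all these points have modulus above $t$, then $R_J^N$ is at most twice the sum in (15). Hence $R_J^N\to0$ in probability as $N\to\infty$ and then $J\to\infty$.

Fix $t$ and a bounded disc. There, the indices outside $[1,J]$ contribute $O(R_J^N)$ to $s_N(\zeta)-s_N(\mathrm it)$. They contribute to $\boldsymbol\Xi_N$ a holomorphic function with conditional variance $O(R_J^N)$. Thus, locally uniformly in probability,
$$\boldsymbol\Xi_N\to\boldsymbol\Xi,\qquad s_N(\zeta)-s_N(\mathrm it)-\sqrt{\mathrm it}\to s^{(t)}(\zeta).$$
By (13) and (15), $\limsup_N\mathbb E|s_N(\mathrm it)+\sqrt{\mathrm it}|^2\lesssim t^{-2}$. The difference $s^{(t)}-s^{(t')}$ does not depend on $\zeta$, and by Fatou's lemma its second moment is $\lesssim t^{-2}+t'^{-2}$. So $s$ exists and $s_N\to s$. This proves Lemma 4 and the first sentence of Lemma 2.

*Location of the zeros.* The $\mathbf g_j$ span $\mathbb C^r$. Hence $\operatorname{Im}\mathbf D$ is negative definite in the upper half-plane, and $\mathbf D'$ is negative definite on the real axis off the poles. All zeros of $\det\mathbf D$ are therefore real. The order of a zero equals the dimension of $\ker\mathbf D$ there, which is also the size of the jump of $n_+(\mathbf D(y))$.

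As $y\to+\infty$, the matrix $\mathbf D(y)$ eventually becomes negative definite. Indeed, for $y>y_0>\xi_1$,
$$\mathbf D(y_0)-\mathbf D(y)=\sum_j\mathbf g_j\mathbf g_j^H\Big(\frac1{y_0-\xi_j}-\frac1{y-\xi_j}\Big).$$
The smallest eigenvalue of this sum tends to infinity, because $\sum_j(y_0-\xi_j)^{-1}=\infty$ while $\boldsymbol\Xi(y_0)$ converges.

*Behavior at the poles.* Write $\mathbf D=\mathbf g_j\mathbf g_j^H/(\zeta-\xi_j)+\mathbf D_j$. The compression of $\mathbf D_j(\xi_j)$ to $\mathbf g_j^\perp$ is almost surely nonsingular. This holds because its determinant, given everything else, is a nonzero polynomial in the real coordinates of $r$ of the other Gaussian vectors.

The Schur complement of this compression in $\mathbf D$ is $\|\mathbf g_j\|^2/(\zeta-\xi_j)+O(1)$. Thus $\det\mathbf D$ has a simple pole at $\xi_j$, and $\mathbf D^{-1}$ and $p$ are regular there. It also follows that the right side of (6) does not jump at $\xi_j$. This proves (6), with zeros counted by multiplicity. In particular there are infinitely many zeros.

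*Simplicity* (compare [10, Proposition 1.3]). We use induction on $r$, the case $r=1$ being clear. Write $\mathbf g_j=(\tilde{\mathbf g}_j,g_{jr})$. If $\dim\ker\mathbf D(y)\ge2$, the kernel contains a nonzero vector $(\mathbf x,0)$. Then $\mathbf x$ is in the kernel of the leading $(r-1)\times(r-1)$ block of $\mathbf D(y)$, and
$$\sum_j\frac{g_{jr}\,\tilde{\mathbf g}_j^H\mathbf x}{y-\xi_j}=0 .$$
Condition on all $\xi_j$ and $\tilde{\mathbf g}_j$. By induction, there are only countably many candidate pairs $(y,\mathbf x)$, up to scaling of $\mathbf x$. For each of them the sum is a nondegenerate complex Gaussian variable, so it is almost surely nonzero. ∎

## Appendix C: Proof of Proposition 1

*The formula.* Integration by parts gives $G_w=\operatorname{Res}[s'/D+D'^2/D^3,\zeta_1]$. We have $s'(\zeta_1)=-S$ and
$$D(\zeta_1+x)=-T_2x+T_3x^2-T_4x^3+O(x^4).$$
Expanding in $x$ gives (8).

*Absence of atoms.* Condition on everything except $u_1=|g_1|^2$, and write
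$$D(y)=\frac{u_1-U(y)}{y-\xi_1}.$$
The function $U$ does not depend on $u_1$. It is analytic on $(\xi_2,\infty)$, tends to $+\infty$ at both ends, and satisfies
$$U''(y)=2\sum_{j\ge2}\frac{|g_j|^2(\xi_1-\xi_j)}{(y-\xi_j)^3}>0 .$$
Its minimizer $y_*$ almost surely differs from $\xi_1$, because $U'(\xi_1)$ is a nonconstant affine function of $|g_2|^2$.

Substitute $\zeta_1=y$ and $u_1=U(y)$ in (8). This defines a meromorphic function of $y$ near $(\xi_2,\infty)$, in which $T_2=U'(y)/(y-\xi_1)$. At $y_*$ we have $T_2=0$ and $2T_3=-U''(y_*)/(y_*-\xi_1)\ne0$, so this function has a pole. It is therefore nonconstant and takes each value at most countably often. Since $u_1=U(\zeta_1)$ has a density, $G_w$ has no atoms.

*Tails.* Put $u_2=|g_2|^2$, $\delta=\xi_1-\xi_2$ and
$$H(y)=D(y)-\frac{u_1}{y-\xi_1}-\frac{u_2}{y-\xi_2}.$$
The function $H$ is independent of $(u_1,u_2)$. The event $H(\xi_1)<0$ has positive probability. Indeed, $\sum_{j\ge3}(\xi_1-\xi_j)^{-1}=\infty$, so it suffices that a long finite run of the $|g_j|^2$ be below $1/2$ and that the remaining centered series be at most one.

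Condition on the $\xi_j$ and on $(g_j)_{j\ge3}$ within this event, and put $q=-H'(\xi_1)-H(\xi_1)/\delta>0$. For small $x>0$ and $v\in[q/4,3q]$, set
$$u_1=vx^2,\qquad u_2=-(x+\delta)\big(vx+H(\xi_1+x)\big)>0 .$$
Then $\zeta_1=\xi_1+x$, so the map $(x,v)\mapsto(u_1,u_2)$ is injective. Its Jacobian has modulus $\delta(q+v)x^2(1+O(x))$, and the density $e^{-u_1-u_2}$ is bounded below on its image. Hence, for each fixed subinterval $I$ of $[q/4,3q]$ and small $\epsilon$, the event $\{x<\epsilon,\ v\in I\}$ has conditional probability at least a positive constant times $\epsilon^3$.

As $x\to0$, uniformly in $v$, we have $x^2S\to1$, $T_2\to q+v$, $xT_3\to v$ and $x^2T_4\to v$. By (8),
$$x^2G_w\to\frac{q(q-v)}{(q+v)^3}.$$
Choose $I=[q/4,q/2]$ for the upper tail and $I=[2q,3q]$ for the lower tail, with $\epsilon$ a small multiple of $t^{-1/2}$. This proves both tail bounds conditionally, and Fatou's lemma removes the conditioning. ∎
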